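# A Short Proof and a Corrected Constant for the Optimality Bound of Real-Time Power Balancing with Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balancing a power grid with batteries calls for a controller that is both feasible and economical. Sun, Dong, and Liang stated that their real-time algorithm is feasible and within $B/V$ of the minimum long-term cost, provided that the inputs are i.i.d., each per-slot problem is solved exactly, and the weight $V$ lies in $(0,V_{\max}]$. We give a short, self-contained proof under these hypotheses, with a constant $B_0$ in place of $B$. It uses no relaxed problem, stationary randomized policy, or strong duality. We have $B_0\le B$ whenever the charging and discharging coefficients of every unit satisfy $\eta_c\eta_d\le1$. For every pair with $\eta_c\eta_d>1$, we show that the bound with the printed $B$ can fail, and that the storage term of $B_0$ is the best possible replacement over the stated range of $V$. We also prove the $O(1/V)$ bound for finite irreducible Markov inputs.

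## I. INTRODUCTION

The mismatch between generation and load in a power grid can be cleared by many small distributed storage (DS) units working under an aggregator. The units must be scheduled without knowledge of future imbalances or prices. Each of them must also stay within an energy range and a long-term degradation budget.

Sun, Dong, and Liang [1] designed a real-time algorithm for this task. Their main result [1, Theorem 2] says that, for i.i.d. inputs, the virtual queues of the algorithm are mean rate stable, its decisions are feasible, and its cost is within $B/V$ of the optimum. The proof first relaxes the battery constraints. It then imports from [2, Theorem 4.5] an optimal stationary randomized policy for the relaxed problem. Both the cost bound and queue stability are derived from a comparison with that policy. A Markov version [1, Theorem 3] is stated with its proof omitted.

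In this paper, we remove the relaxed problem and the existence theorem, and we import no result in their place. The algorithm minimizes an objective in each slot, and we compare its decision with three alternatives that are already at hand.

- Reducing the amount of one unit shows that the energy states stay in range.
- Idling all units shows that the queues grow at most like $\sqrt T$.
- Following an arbitrary feasible policy, with the queue values held fixed, gives the cost bound.

The first two comparisons involve no probability. Independence is used once, in the third. The complete proof of the main result occupies Appendices A–C.

One correction to the statement is unavoidable. Inequality (27) of [1] bounds the change of an energy state by the rate limit $r_i$, although a discharge can remove $\eta_{i,d}r_i>r_i$. We show that this affects the theorem itself, whose printed constant can fail when $\eta_{i,c}\eta_{i,d}>1$. Our bound holds for all efficiencies. It implies the printed bound when all these products are at most one, and it always implies the bound obtained by repairing that inequality directly.

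Section II discusses earlier proofs, and Sections III and IV recall the model and the per-slot problem. Section V states the guarantees, Section VI examines the constant, and Section VII concludes.

**Notation:** We write $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$. The symbols $r_i$, $l_i$, $p_t$, and $c$ abbreviate $r_{i,\max}$, $l_{i,u}$, $p_{m,t}$, and $c_{\max}$ of [1]. A queue $Q_t$ is *mean rate stable* if $\mathbb E|Q_T|/T\to0$.

## II. RELATED WORKS

We know of no proof for this model other than that of [1]. The closest general arguments fall into two groups.

### A. Proofs Based on Stationary Policies

The quadratic drift method is developed in [2]. Neely's streamlined account [3] introduces the set of expectation vectors achievable by randomized decisions. It cites [2] to identify the optimum over the closure of that set, and approaches this optimum by policies that ignore the past. None of these steps is needed here.

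Urgaonkar *et al.* [4] introduced the use of a shifted energy state to enforce battery limits. Our argument for these limits is a condensed form of the one in [4] and [1]. For storage without leakage, the constants in [4]–[6] contain half the square of the larger one-slot energy change. Ours contains half the product of the two. Deterministic $O(\sqrt T)$ queue bounds appear in Neely's work on universal scheduling [7].

### B. Proofs Based on Duality

Virtual queues can be viewed as stochastic dual iterates; see, *e.g.*, Ribeiro [8]. The work closest to ours is that of Huang and Neely [9], who bound the drift plus cost by a per-state dual function. They compare the averaged dual function with the optimal cost through a strong duality theorem, proved by convexification and Carathéodory's theorem. They treat Markov inputs by a drift analysis over renewal cycles.

Balseiro, Lu, and Mirrokni [10] use weak duality alone, for finite-horizon allocation of resources that cannot be replenished. Their proof also involves a stopping time and a mirror descent regret bound.

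We take the per-state dual function from [9] and the reliance on weak duality from [10]. Neither idea is ours. In the present model, weak duality can be checked directly against the original problem, because the battery term telescopes. For Markov inputs we replace renewal cycles by the Poisson equation, a standard tool in stochastic approximation [11]. Our contribution is the resulting short proof, together with the corrected constant and its sharpness.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

The input at slot $t$ is $A_t=(g_t,p_t)$. Here $g_t\in[-g_{\max},g_{\max}]$ is the energy imbalance and $p_t\in[p_{\min},p_{\max}]$ is the price. A decision $\mathbf u=(\mathbf x,\mathbf y)$ lists the charging and discharging amounts of $N$ units, and belongs to

$$
\mathcal U(g)\triangleq\Big\{(\mathbf x,\mathbf y):\ x_i,y_i\in[0,r_i],\ \sum_i x_i\le g^+,\ \sum_i y_i\le g^-\Big\}. \tag{1}
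$$

Unit $i$ has efficiency coefficients $0<\eta_{i,c}\le1\le\eta_{i,d}$. Its energy change and degradation cost are

$$
b_i\triangleq\eta_{i,c}x_i-\eta_{i,d}y_i,\qquad d_i\triangleq D_{i,c}(x_i)+D_{i,d}(y_i). \tag{2}
$$

The system cost is

$$
w\triangleq C_s\Big(g^+-\sum_i x_i\Big)+C_d\Big(g^--\sum_i y_i\Big)+p\sum_i(\eta_{i,d}y_i-x_i). \tag{3}
$$

The functions $D_{i,c},D_{i,d}$ on $[0,r_i]$ and $C_s,C_d$ on $[0,g_{\max}]$ are increasing, convex, continuously differentiable, and zero at zero. These conditions follow from the assumptions of [1].

At least one of $\mathbf x$ and $\mathbf y$ vanishes, so (2) and (3) agree with the expressions in [1]. Moreover,

$$
-\eta_{i,d}r_i\le b_i\le\eta_{i,c}r_i,\qquad 0\le d_i\le\bar D_i\triangleq\max\{D_{i,c}(r_i),D_{i,d}(r_i)\},
$$

and $|w|\le W$ for some constant $W$. A subscript $t$ denotes a value at slot $t$. The energy state follows $s_{i,t+1}=s_{i,t}+b_{i,t}$ from a given $s_{i,0}\in[s_{i,\min},s_{i,\max}]$.

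### B. Problem Statement

Given degradation budgets $l_i\ge0$, the problem is

$$
\mathbf{P1}:\quad\inf_{\{\mathbf u_t\in\,\mathcal U(g_t)\}}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[w_t]
$$

subject to

$$
s_{i,\min}\le s_{i,t}\le s_{i,\max}\quad\forall i,t, \tag{4}
$$

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[d_{i,t}]\le l_i\quad\forall i. \tag{5}
$$

In [1] the averages are written as limits, whose existence is not discussed. We read them as upper limits, as in [3] and [6]. Competing policies may be randomized and may even know the future. The idle policy is feasible and $w$ is bounded, so the optimal value $f^{\mathrm{opt}}$ is finite.

## IV. REAL-TIME SUB-PROBLEMS

### A. Virtual Queues

Let $c\triangleq\max\{C_s'(g_{\max}),C_d'(g_{\max})\}$, and put

$$
\overline\theta_i\triangleq\frac{p_{\max}+c}{\eta_{i,c}},\qquad \underline\theta_i\triangleq p_{\min}-\frac c{\eta_{i,d}}.
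$$

The algorithm of [1] uses a weight $V\in(0,V_{\max}]$ and shifts $\beta_i$, where

$$
V_{\max}\triangleq\min_i\frac{s_{i,\max}-s_{i,\min}-(\eta_{i,c}+\eta_{i,d})r_i}{\overline\theta_i-\underline\theta_i},\qquad
\beta_i\triangleq s_{i,\min}+\eta_{i,d}r_i-V\underline\theta_i. \tag{6}
$$

As is implicit in [1], the denominators are assumed positive. This is automatic if $p_{\max}\ge0$.

Given cost cushions $a_i>0$, the virtual queues $\Theta_t=(\mathbf J_t,\mathbf K_t)$ are defined by $J_{i,0}=a_i$ and

$$
J_{i,t+1}=\max\{J_{i,t}-l_i,\,a_i\}+d_{i,t},\qquad K_{i,t}=s_{i,t}-\beta_i. \tag{7}
$$

These are the queues in [1, (13)–(14)], with the cushion moved inside the maximum. In particular, $J_{i,t}\ge a_i$.

### B. Per-Slot Objective

For $\Theta=(\mathbf J,\mathbf K)$ and $A=(g,p)$, define

$$
F(\Theta,A,\mathbf u)\triangleq Vw+\sum_i\big[J_i(d_i-l_i)+K_ib_i\big],\qquad
H(\Theta,A)\triangleq\min_{\mathbf u\in\mathcal U(g)}F(\Theta,A,\mathbf u). \tag{8}
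$$

Apart from the constant $-\sum_iJ_il_i$, this minimization is sub-problem P2(a) of [1] when $g>0$, and P2(b) when $g<0$. The function $H$ is continuous, since $\mathcal U(g)$ is compact and varies continuously with $g$.

For the analysis only, let $\delta_i\triangleq(\eta_{i,d}-\eta_{i,c})r_i/2$ and

$$
L(\Theta)\triangleq\frac12\sum_i\big[J_i^2+(K_i+\delta_i)^2\big],\qquad
B_0\triangleq\frac12\sum_i\big[l_i^2+a_i^2+\bar D_i^2+\eta_{i,c}\eta_{i,d}r_i^2\big]. \tag{9}
$$

*Proposition 1:* For all inputs and all decisions $\mathbf u_t\in\mathcal U(g_t)$,

$$
Vw_t+L(\Theta_{t+1})-L(\Theta_t)\le B_0+F(\Theta_t,A_t,\mathbf u_t). \tag{10}
$$

*Proof:* See Appendix A. ■

## V. MAIN ALGORITHM AND PERFORMANCE OPTIMALITY

### A. Main Algorithm

At slot $t$, the algorithm chooses a minimizer of $F(\Theta_t,A_t,\cdot)$ over $\mathcal U(g_t)$ and updates the queues by (7). The last term of (10) is then $H(\Theta_t,A_t)$.

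Under the strict convexity assumed in [1], the minimizer is unique. Otherwise, any fixed measurable rule may break ties. As in [1, Theorems 2 and 3], the minimization is exact, so the distributed method that computes it plays no role. We denote by $f^*$ the objective value of **P1** under the algorithm.

### B. Feasibility on Every Sample Path

*Lemma 1:* Let $V\in(0,V_{\max}]$. There is a constant $\gamma$ such that, for every input sequence, the algorithm satisfies (4) and, for all $T\ge1$ and all $i$,

$$
\|\Theta_T\|\le\gamma\sqrt T,\qquad \frac1T\sum_{t=0}^{T-1}d_{i,t}\le l_i+\frac\gamma{\sqrt T}.
$$

Hence, under any input law, the queues are mean rate stable and the algorithm is feasible for **P1**.

*Proof:* See Appendix B. ■

### C. Optimality Analysis

*Theorem 1:* Let the inputs $A_t$ be i.i.d., and let $V\in(0,V_{\max}]$.

1) All queues $J_{i,t}$ and $K_{i,t}$ are mean rate stable, and the algorithm is feasible for **P1**.
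2) $f^*\le f^{\mathrm{opt}}+B_0/V$.

*Proof:* See Appendix C. ■

The constant printed in [1, (18)] is

$$
B=\frac12\sum_i\big[(l_i+a_i)^2+(\bar D_i+a_i)^2+r_i^2\big]. \tag{11}
$$

Thus $B_0\le B$ if $\eta_{i,c}\eta_{i,d}\le1$ for all $i$. This covers equal charging and discharging efficiencies ($\eta_{i,d}=1/\eta_{i,c}$), as well as the values $0.8$ and $1.2$ simulated in [1]. The direct repair of [1, (27)] replaces $r_i^2$ in (11) by $\eta_{i,d}^2r_i^2$, and $B_0$ never exceeds the resulting constant.

The same argument extends to Markov inputs, with no need for aperiodicity.

*Theorem 2:* Let $A_t$ be a finite irreducible Markov chain with any initial law, and let $V\in(0,V_{\max}]$. Then part 1) of Theorem 1 holds, and

$$
f^*\le f^{\mathrm{opt}}+\frac{B_0+\zeta M}{V},\qquad M\triangleq\sum_i\big[\max\{l_i,\bar D_i\}^2+\eta_{i,d}^2r_i^2\big],
$$

where $\zeta$ depends only on the transition matrix.

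*Proof:* See Appendix D. ■

The constants $B_0$, $\zeta$, and $M$ do not depend on $V$ or on the energy ranges. With $V=V_{\max}$ and the other data fixed, both gaps therefore vanish as the smallest energy range grows without bound.

## VI. SHARPNESS OF THE CONSTANT

The next result explains why the constant had to change. It is not used in the proofs of the theorems.

*Proposition 2:* Fix $0<\eta_c\le1\le\eta_d$. For each $\epsilon\in(0,1)$, there are a single-unit instance with these coefficients and a weight $V\in(0,V_{\max}]$ with the following properties. The instance has $r=1$ and i.i.d. inputs, and it meets all assumptions of [1]. As $\epsilon\to0$,

$$
V(f^*-f^{\mathrm{opt}})\to\frac{\eta_c\eta_d}2,\qquad B_0\to\frac{\eta_c\eta_d}2,\qquad B\to\frac12.
$$

*Proof:* See Appendix E. ■

Consequently, the coefficient $\eta_c\eta_d$ in (9) cannot be lowered in a bound that covers all $V\in(0,V_{\max}]$. The printed bound holds for all single-unit i.i.d. instances with given coefficients if and only if $\eta_c\eta_d\le1$.

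## VII. CONCLUSION AND FUTURE WORK

For $0<V\le V_{\max}$ and exact per-slot minimization, we have shown that the algorithm of [1] is feasible on every sample path. Its cost bound for i.i.d. inputs follows from one quadratic inequality and one averaging step. Finite irreducible Markov inputs require one more telescoping term. The instances in Proposition 2 have $V$ much smaller than $V_{\max}$, and we have not determined the best constant for the particular choice $V=V_{\max}$.

## APPENDIX A
## PROOF OF PROPOSITION 1

Drop the indices $i$ and $t$, and let $m=\max\{J-l,a\}$. Then $m\le J$ and $m^2\le(J-l)^2+a^2$. Since $0\le d\le\bar D$,

$$
(m+d)^2-J^2\le2J(d-l)+l^2+a^2+\bar D^2.
$$

Next, expanding $(\eta_cr-b)(b+\eta_dr)\ge0$, as in the Bhatia–Davis variance bound [12], gives $b^2+2\delta b\le\eta_c\eta_dr^2$. Therefore

$$
(K+b+\delta)^2-(K+\delta)^2\le2Kb+\eta_c\eta_dr^2.
$$

Sum these two bounds over the units, divide by two, and add $Vw_t$. ■

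## APPENDIX B
## PROOF OF LEMMA 1

*Energy states.* We have $J_i\ge0$, $D_{i,c}',D_{i,d}'\ge0$, and $C_s',C_d'\le c$. Hence

$$
\frac{\partial F}{\partial x_i}\ge\eta_{i,c}(K_i-V\overline\theta_i),\qquad
\frac{\partial F}{\partial y_i}\ge\eta_{i,d}(V\underline\theta_i-K_i).
$$

A positive coordinate can be reduced without leaving $\mathcal U(g)$, so its partial derivative at a minimizer is nonpositive. Thus

$$
x_{i,t}>0\ \Rightarrow\ K_{i,t}\le V\overline\theta_i,\qquad
y_{i,t}>0\ \Rightarrow\ K_{i,t}\ge V\underline\theta_i. \tag{12}
$$

Adding $\beta_i$ and using (6), we see that a unit charges only if $s_{i,t}\le s_{i,\max}-\eta_{i,c}r_i$, and discharges only if $s_{i,t}\ge s_{i,\min}+\eta_{i,d}r_i$. No step can therefore leave the range (4).

*Queues.* The idle decision gives $H(\Theta_t,A_t)\le VW$. By (10), $L(\Theta_t)$ grows by at most $B_0+2VW$ per slot. Hence $\|\Theta_T\|\le\gamma\sqrt T$, with $\gamma$ independent of the input sequence. Finally, (7) gives $d_{i,t}-l_i\le J_{i,t+1}-J_{i,t}$, so that $\sum_{t<T}(d_{i,t}-l_i)\le J_{i,T}\le\gamma\sqrt T$. ■

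## APPENDIX C
## PROOF OF THEOREM 1

Part 1) is contained in Lemma 1. For part 2), fix a nonrandom $\Theta$ with $\mathbf J\ge\mathbf 0$. Take any policy feasible for **P1**, and mark its quantities with a tilde. Since $H(\Theta,A_t)\le F(\Theta,A_t,\tilde{\mathbf u}_t)$ and the energy changes telescope,

$$
\frac1T\sum_{t<T}\mathbb E[H(\Theta,A_t)]\le\frac VT\sum_{t<T}\mathbb E[\tilde w_t]+\sum_iJ_i\Big(\frac1T\sum_{t<T}\mathbb E[\tilde d_{i,t}]-l_i\Big)+\sum_iK_i\frac{\mathbb E[\tilde s_{i,T}]-s_{i,0}}T. \tag{13}
$$

The left side equals $h(\Theta)\triangleq\mathbb E[H(\Theta,A_0)]$. On the right, the second term has nonpositive upper limit by (5), and the third tends to zero by (4). Letting $T\to\infty$ and taking the infimum over policies, we obtain

$$
h(\Theta)\le Vf^{\mathrm{opt}}\quad\text{for every }\Theta\text{ with }\mathbf J\ge\mathbf 0. \tag{14}
$$

The queue vector $\Theta_t$ of the algorithm is a bounded function of $A_0,\dots,A_{t-1}$, so it is independent of $A_t$. Hence $\mathbb E[H(\Theta_t,A_t)]=\mathbb E[h(\Theta_t)]\le Vf^{\mathrm{opt}}$. Summing the expectations of (10) and using $L\ge0$ gives

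$$
\frac1T\sum_{t<T}\mathbb E[w_t]\le f^{\mathrm{opt}}+\frac{B_0}V+\frac{L(\Theta_0)}{VT}.
$$

The claim follows as $T\to\infty$. ■

## APPENDIX D
## PROOF OF THEOREM 2

Stability and feasibility are again contained in Lemma 1. Let $P$ be the transition matrix and $\pi$ its stationary row vector, and now put $h(\Theta)\triangleq\sum_\alpha\pi_\alpha H(\Theta,\alpha)$. Inequality (13) holds for any input law. Its left side tends to $h(\Theta)$, because the time-averaged law of a finite irreducible chain tends to $\pi$. So (14) still holds.

Let $\Pi$ be the matrix whose rows all equal $\pi$. If $(I-P+\Pi)v=0$, then multiplying by $\pi$ gives $\pi v=0$, and hence $Pv=v$. By irreducibility $v$ is constant, so $v=0$. Thus $Z\triangleq(I-P+\Pi)^{-1}$ exists. From $\Pi(I-P+\Pi)=\Pi$ we get $\Pi Z=\Pi$, and so $(I-P)Z=I-\Pi$.

Let $\zeta$ be the largest absolute row sum of $Z$, and define $G(\Theta,\cdot)\triangleq ZH(\Theta,\cdot)$. Then $H-h=G-PG$. The Markov property and (14) give

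$$
\mathbb E[H(\Theta_t,A_t)]\le Vf^{\mathrm{opt}}+\mathbb E[G(\Theta_t,A_t)-G(\Theta_t,A_{t+1})]. \tag{15}
$$

Both the coefficient of $J_i$ in $F$ and the one-slot change of $J_i$ are at most $\max\{l_i,\bar D_i\}$ in absolute value. For $K_i$, both are at most $\eta_{i,d}r_i$. Replacing $\Theta_t$ by $\Theta_{t+1}$ therefore changes $F$, and hence its minimum $H$, by at most $M$. It changes $G$ by at most $\zeta M$. With $G_t\triangleq G(\Theta_t,A_t)$, inequality (15) yields

$$
\mathbb E[H(\Theta_t,A_t)]\le Vf^{\mathrm{opt}}+\zeta M+\mathbb E[G_t-G_{t+1}].
$$

Insert this into (10) and sum over $t<T$. Since $G$ grows at most linearly in $\|\Theta\|$, Lemma 1 gives $|G_T|=O(\sqrt T)$ uniformly over input sequences. Dividing by $VT$ and letting $T\to\infty$ completes the proof. ■

## APPENDIX E
## PROOF OF PROPOSITION 2

*The instance.* Take $N=r=g_{\max}=1$, $p_{\min}=p_{\max}=0$, $a=l=\epsilon$, and

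$$
C_s(z)=C_d(z)=z+\epsilon z^2,\qquad D_c(z)=D_d(z)=\epsilon z^2.
$$

These functions satisfy conditions C1 and C2 of [1]. We have

$$
c=1+2\epsilon,\qquad B_0=\frac{\eta_c\eta_d+3\epsilon^2}2,\qquad B=\frac{1+8\epsilon^2}2.
$$

Set $s_{\min}=0$, and choose $s_{\max}$ so that $V_{\max}=\epsilon^{-2}$. Take $V=\epsilon^{-1}$ and $s_0=\beta$, which lies in $[0,s_{\max}]$ by (6).

Independently in each slot, let $g_t=1$ with probability $\eta_d/(\eta_c+\eta_d)$, and let $g_t=-1$ otherwise. Put $\xi_t=\eta_c$ in the first case and $\xi_t=-\eta_d$ in the second. Then $\mathbb E[\xi_t]=0$ and $\mathbb E[\xi_t^2]=\eta_c\eta_d$.

*Upper bound on $f^{\mathrm{opt}}$.* Run the algorithm from $s_0$ with weight $V_{\max}$ and the corresponding shift. It is feasible by Lemma 1. Serving the whole imbalance has $w=0$, $d=l$, and $b=\xi_t$. Along this run, therefore, $\mathbb E[H(\Theta_t,A_t)]\le\mathbb E[K_t\xi_t]=0$. Summing (10) gives $f^{\mathrm{opt}}\le B_0/V_{\max}$, that is, $Vf^{\mathrm{opt}}\le\epsilon B_0$.

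*Lower bound on $f^*$.* Now run the algorithm with weight $V$. We use a second-moment balance of the kind familiar from queueing theory [13]. Let $z_t\in[0,1]$ be the unserved amount, so that $w_t\ge z_t$ and $b_t=(1-z_t)\xi_t$. Since $K_0=0$, (12) implies

$$
-\frac{Vc}{\eta_d}-\eta_d\le K_t\le\frac{Vc}{\eta_c}+\eta_c,
$$

and hence $K_t\xi_t+\xi_t^2\le Vc+2\eta_d^2$. Using $(1-z_t)^2\ge1-2z_t$, we get

$$
K_{t+1}^2-K_t^2\ge2K_t\xi_t+\xi_t^2-2(Vc+2\eta_d^2)z_t.
$$

Take expectations and average over $t<T$. The left side tends to zero because $K_t$ is bounded, and $\mathbb E[K_t\xi_t]=0$. Thus $f^*\ge\eta_c\eta_d/[2(Vc+2\eta_d^2)]$.

Together with Theorem 1, the two bounds give

$$
\frac{\eta_c\eta_d}{2(1+2\epsilon+2\epsilon\eta_d^2)}-\epsilon B_0\le V(f^*-f^{\mathrm{opt}})\le B_0.
$$

Both ends tend to $\eta_c\eta_d/2$. For a concrete violation of the printed bound, take $\eta_c=0.95$, $\eta_d=1.1$, and $\epsilon=10^{-3}$. Then $V(f^*-f^{\mathrm{opt}})>0.519$, whereas $B=0.500004$. ■
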